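# Reserve Design with Colonization: Persistence Is Local under Symmetric Short-Range Dispersal

Claude

*Autonomous unpublished manuscript*

## Abstract

A reserve sustains a species partly because its parcels recolonize one another. This makes parcels complements. Known guarantees for dynamic reserve design avoid the difficulty by assuming that land comes in isolated patches. We remove that assumption for independent-cascade metapopulations in the plane with bounded parcel density and symmetric, short-range dispersal, whose nonzero probabilities are bounded away from 0 and 1.

Our main theorem says that persistence is local. In any reserve, a population that survives $H$ years with all probabilities lowered by a fixed $\varepsilon$ also survives with the true probabilities within distance $\mathrm{polylog}(H)$ of its origin, except with probability $1/\mathrm{poly}(H)$.

This gives quasi-polynomial-time algorithms that compete, up to an additive $\varepsilon$, with the optimum of the lowered model. For static design with boundedly many species, the factor is 1. For dynamic design with any number of species, it is $1-1/e$ against the best adaptive policy, provided availabilities follow independent Markov chains and each budget exceeds the largest price by a polylogarithmic factor.

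## 1 Introduction

Conservation agencies buy land over many rounds, and they want the resulting reserve to keep species alive for a long time. Golovin et al. [2011] showed that an opportunistic policy is competitive for this task if species never colonize one patch from another (their Condition 4). They asked for principled dynamic planning without that condition. The difficulty is that a corridor can be worthless until its last parcel is bought, so the objective is not submodular (Sheldon et al. 2010).

How far can such complementarities reach? In $H$ years a lineage can travel a distance of order $H$. Near the extinction threshold, one expects persistence to depend on regions whose size is a power of $H$. Searching over subsets of such regions takes time exponential in a power of $H$.

We prove that, for symmetric short-range dispersal in the plane, an arbitrarily small safety margin in the parameters reduces this scale to $\mathrm{polylog}(H)$. We require bounded density and nondegenerate probabilities, but no homogeneity, periodicity or stationarity. Every reserve can therefore be cut along a grid into small isolated patches. So Condition 4 can be imposed at almost no loss, against a marginally harsher benchmark. We use this to solve the static problem and a stochastic version of the dynamic problem.

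## 2 Problem Statement

Let $\mathcal U\subset\mathbb R^2$ be a set of $n$ parcels and $\mathcal I$ a set of species. Distances are in the maximum norm, and $B(x,r)$ is the set of parcels within distance $r$ of $x$.

### 2.1 Modeling Species Dynamics

We use the cascade model of Sheldon et al. [2010]. Each species has a set of initially occupied parcels and a matrix $(p_{xy})$. For every year $h$, the edge from $(x,h)$ to $(y,h+1)$ is *open* with probability $p_{xy}$, independently of all other edges. Populations follow open edges. Thus $p_{xx}$ describes local survival and the other entries describe colonization.

Throughout, for constants $\Delta$ and $\alpha>0$, every species satisfies the following.

- **(C1) Short range.** Each unit square holds at most $\Delta$ parcels, and $p_{xy}=0$ if $x$ and $y$ are more than distance 1 apart.
- **(C2) Symmetry.** $p_{xy}=p_{yx}$.
- **(C3) Nondegeneracy.** $p_{xx}>0$, and all nonzero entries lie in $[\alpha,1-\alpha]$.

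### 2.2 Static Reserve Design

A species *persists* in a reserve $R\subseteq\mathcal U$ if an open path inside $R$ leads from an initially occupied parcel to year $H$. For nonnegative weights summing to 1, let

$$f(R)=\sum_{i\in\mathcal I}w_i\,\mathbb P[\text{species } i \text{ persists in } R].$$

The static problem is to maximize $f(R)$ subject to a budget on the total price of $R$.

Fix $0<\varepsilon\le\alpha/2$. The *harsher model* lowers every nonzero $p_{xy}$ by $\varepsilon$, and $f_\varepsilon$ denotes its objective. We compare the true value of our solution with the optimum of $f_\varepsilon$. This margin is usually cheap. The optimum is monotone in the probabilities and lies in $[0,1]$, so $k$ successive reductions by $\varepsilon$ cost at most $1/k$ on average.

### 2.3 The Dynamic Reserve Design Problem

There are $T$ rounds with known budgets $b_1,\dots,b_T$, and unspent money is lost. Each parcel has a known, possibly time-dependent, Markov chain with at most $S$ states. Its state determines whether the parcel is for sale and its price, which is at most $c_{\max}$. The chains are independent of each other, of our decisions and of the ecology.

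A *feasible policy* observes the states up to round $t$ and then buys available parcels costing at most $b_t$ in total. As in Golovin et al. [2011], only the final reserve $R_T$ is evaluated. Our benchmark is $\mathrm{OPT}_\varepsilon=\max\mathbb E f_\varepsilon(R_T)$, taken over feasible policies.

A clairvoyant benchmark is too strong once colonization is allowed. Take $H=2$, unit prices, and $N$ distant occupied parcels with $p_{xx}=1/N$, for sale only in round 1. Each has an empty neighbor with $p_{yy}=1-1/N$ and $p_{xy}=1/2$, which is for sale only in round 2, with probability $1/N$. A clairvoyant policy has constant expected value. Any feasible policy has expected value at most $2b_1/N$.

## 3 Optimization Algorithm

All constants may depend on $\alpha$, $\Delta$ and $\varepsilon$.

### 3.1 Problem Structure

Couple the two models so that every edge open in the harsher model is open in the true one.

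**Theorem 1.** *Under (C1)–(C3) there is a constant $C$ with the following property. Let $R$ be any reserve, $x\in R$, $0<\zeta\le1/2$ and $L=C\ln^C((H+2)/\zeta)$. Then the probability is at most $\zeta$ that $(x,0)$ reaches year $H$ inside $R$ in the harsher model, but not inside $R\cap B(x,L)$ in the true model.*

We prove this in §4. Take $\zeta=\varepsilon/(4n)$ and $\Lambda=\lceil16(L+1)/\varepsilon\rceil$. Consider the $\Lambda$ square grids of side $\Lambda$ with offsets $(j,j)$, $0\le j<\Lambda$. We call their cells *patches*. A patch holds at most $\nu=\Delta\Lambda^2=\mathrm{polylog}(n(H+2))$ parcels.

Let $q_{P,i}(R)$ be the true probability that species $i$ does not persist in $R\cap P$. For a grid $G$, put

$$f^G(R)=\sum_i w_i\Big(1-\prod_{P\in G}q_{P,i}(R)\Big).$$

**Corollary 2.** *For every $R$ and $G$ we have $f^G(R)\le f(R)$. The average of $f^G(R)$ over the $\Lambda$ grids is at least $f_\varepsilon(R)-\varepsilon/2$.*

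*Proof.* The function $f^G$ is the objective with all edges between patches deleted, which gives the first claim.

Fix a species. Except with probability $\varepsilon/4$, the bad event of Theorem 1 occurs for no $x$. If the species persists in the harsher model, pick an initial parcel $x$ responsible for this, independently of the grid. The ball $B(x,L)$ lies within one patch for all but a fraction $(4L+2)/\Lambda\le\varepsilon/4$ of the grids. ∎

Each $q_{P,i}(R)$ can be computed exactly by running a Markov chain with at most $2^\nu$ states for $H$ steps.

### 3.2 Solving the Static Problem

**Theorem 3.** *Assume (C1)–(C3), and let $R^*$ maximize $f_\varepsilon$ within the budget.*

*(a) An affordable $R$ with $f(R)\ge f_\varepsilon(R^*)-\varepsilon$ can be found in time polynomial in the input size, $H$, $2^\nu$ and $(n/\varepsilon)^{|\mathcal I|}$.*

*(b) An affordable $R$ with $f(R)\ge(1-1/e)f_\varepsilon(R^*)-\varepsilon$ can be found, with high probability, in time polynomial in the input size, $H$ and $2^\nu$.*

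*Proof.* (a) Try every grid. Cap each $-\ln q_{P,i}$ at $\ln(4/\varepsilon)$ and round it down to a multiple of $\varepsilon/(4n)$. This lowers $f^G$ by at most $\varepsilon/2$. Dynamic programming over the patches finds the cheapest reserve for each of the $(n/\varepsilon)^{O(|\mathcal I|)}$ vectors of sums. Return the best affordable one and apply Corollary 2.

(b) Treat each subset of each patch as an item. Value a family of items by the weighted probability of persistence inside at least one of them. This is a monotone submodular function. It is at most $f$ of the union, and it equals $f^G(R^*)$ on the family $\{R^*\cap P:P\in G\}$.

By Hoeffding's inequality, $O(\Lambda n2^\nu/\varepsilon^2)$ simulations estimate it within $\varepsilon/4$ on all families at once. Apply the $(1-1/e)$-approximation of Sviridenko [2004] for knapsack constraints to the estimate. ∎

### 3.3 Dynamic Selection

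**Theorem 4.** *Assume (C1)–(C3) and the availability model of §2.3, with $b_t\ge48\,\nu\,c_{\max}\,\varepsilon^{-2}\ln(4T/\varepsilon)$ for all $t$. In time polynomial in the input size, $H$, $T$ and $(2S)^\nu$, one can compute a feasible policy with*

$$\mathbb E f(R_T)\ge(1-1/e)\,\mathrm{OPT}_\varepsilon-\varepsilon.$$

*Proof.* Fix a grid. Each patch defines a Markov decision process whose state lists its owned parcels and the states of its chains. The state-action frequencies of its policies form a polytope. Over these polytopes, solve the linear program

$$\max\sum_i w_iz_i\quad\text{subject to}\quad z_i\le1,\quad z_i\le\sum_P\mathbb E[1-q_{P,i}(R_T)],\quad\sum_P\mathbb E[\text{spending in }P\text{ in round }t]\le b_t.$$

Any feasible global policy induces feasible frequencies in every patch, because the chains are independent. By the union bound, the program's value is at least that policy's $\mathbb Ef^G(R_T)$. By Corollary 2, the best grid therefore has value at least $\mathrm{OPT}_\varepsilon-\varepsilon/2$.

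For that grid, activate each patch independently with probability $1-\varepsilon/4$, and run the active patches' policies independently. Species $i$ then persists with probability at least

$$1-e^{-(1-\varepsilon/4)z_i}\ge(1-1/e)z_i-\varepsilon/4.$$

Spending in round $t$ is a sum of independent terms in $[0,\nu c_{\max}]$ with total mean at most $(1-\varepsilon/4)b_t$. By Chernoff's bound it exceeds $b_t$ with probability at most $\varepsilon/(4T)$. Halting before any overspending loses at most another $\varepsilon/4$. ∎

For $H=0$ and $T=1$ the problem contains maximum coverage, whose approximation threshold is $1-1/e$ (Feige 1998).

## 4 Proof of the Locality Theorem

Fix one species and discard the parcels outside $R$. For $0\le\theta\le\varepsilon$, let $\mathbb P_\theta$ replace each nonzero $p_{xy}$ by $p_{xy}-\varepsilon+\theta$. So $\mathbb P_0$ is the harsher model and $\mathbb P_\varepsilon$ is the true one.

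In this section $i$ and $t$ denote years. We write $\xi_i$ for the occupied set in year $i$, $\mathbb P^A$ for the law started from $A$, and $\to$ for connection by an open path. By (C2), reversing time preserves the law of the edges.

We will show that a lineage which travels far must pass parcels that can found long-lived, confined colonies. A slow lineage yields such a colony directly (§4.1 and §4.2). A fast lineage links several smaller colonies, which then rescue each other (§4.3). In §4.4 we iterate this dichotomy.

We use four known facts about finitely many independent edges. Here $E\,\square\,F$ means that $E$ and $F$ are forced by the states of disjoint sets of edges.

- **Russo's formula** (Grimmett 1999). For increasing $E$, $\frac d{d\theta}\mathbb P_\theta[E]=\sum_e\mathbb P_\theta[e\text{ is pivotal}]$.
- **Reimer's inequality** (Reimer 2000). For all events, $\mathbb P[E\,\square\,F]\le\mathbb P[E]\,\mathbb P[F]$.
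- **The BK inequality for unions** (van den Berg and Kesten 1985). For increasing events, $\mathbb P[\bigcup_zE_z\,\square\,F_z]\le(\mathbb P\times\mathbb P)[\bigcup_zE_z\times F_z]$.
- **The influence inequality** (Bourgain et al. 1992; Friedgut and Kalai 1996). If all pivotal probabilities for $E$ are at most $\beta$, their sum is at least $c\,\mathbb P[E](1-\mathbb P[E])\ln(1/\beta)$.

We also use two elementary observations.

- **Sprinkling.** One step of $\mathbb P_{\theta+\gamma}$ from $A$ can be coupled to contain $\xi_1\cup A_\gamma$. Here $\xi_1$ is a step of $\mathbb P_\theta$, and $A_\gamma$ independently retains each parcel of $A$ with probability $\gamma$.
- **The last-point argument.** Suppose each point of a finite space-time set $X$ is occupied with probability at least $\beta$. Then the population reaches a set $X'$ with probability at least $\beta\,\mathbb P[X\to X']$. Indeed, being the last point of $X$ connected to $X'$, with ties broken in a fixed order, depends only on later edges. Being occupied depends only on earlier edges.

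### 4.1 Finding Likely Connections

**Lemma 5.** *Let $x,y$ be space-time points with $\mathbb P_\theta[x\to y\text{ in }W]\ge\pi$. Let $0<\gamma\le\varepsilon-\theta$ and $N=1+2\gamma^{-1}\ln(1/\pi)$. Let $D$ be either spatial distance or time difference. Then there are points $x',y'$ over $W$, at times between those of $x$ and $y$, with*

$$D(x',y')\ge D(x,y)/N-1\qquad\text{and}\qquad\mathbb P_{\theta+\gamma}[x'\to y'\text{ in }W]\ge\frac1{2N^2}.$$

*Proof.* Assume $D(x,y)>N$, since otherwise $x'=y'$ works. At some parameter in $[\theta,\theta+\gamma]$, the derivative of $\ln\mathbb P[x\to y]$ is at most $(N-1)/2$. Work at this parameter. By Russo's formula and Markov's inequality, given $x\to y$ there are at most $N-1$ pivotal edges with probability at least $1/2$.

Let $G_{x'y'}$ be the event that

- $x\to y$;
- $x'$ is $x$ or the head of one of the first $\lfloor N\rfloor-1$ pivotal edges; and
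- $y'$ is $y$ or the tail of one of the last $\lfloor N\rfloor-1$ pivotal edges.

Then $\sum_{x',y'}\mathbb P[G_{x'y'}]\le N^2\,\mathbb P[x\to y]$.

Suppose $x\to y$ with at most $N-1$ pivotal edges. They cut the connection into at most $N$ pieces. One piece has endpoints with $D(x',y')\ge D(x,y)/N-1$. By Menger's theorem, two edge-disjoint open paths join $x'$ to $y'$.

Closing any edges of the second path preserves $G_{x'y'}$. The first path keeps $x\to y$, old pivotal edges stay pivotal, and new ones can arise only between $x'$ and $y'$. Hence $G_{x'y'}\,\square\,\{x'\to y'\}$ occurs. Summing Reimer's inequality over the pairs that are this far apart gives

$$\tfrac12\,\mathbb P[x\to y]\le N^2\,\mathbb P[x\to y]\cdot\max\mathbb P[x'\to y'].$$

Monotonicity in the parameter completes the proof. ∎

**Lemma 6.** *Suppose $\mathbb P_{\varepsilon/4}[(u,0)\to(u,\tau)\text{ in }W]\ge\beta$ with $\tau\ge4/\varepsilon$. Put $t=\lceil8/\varepsilon\rceil\tau$. Then for all $t\le i\le4t$,*

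$$\mathbb P_{\varepsilon/2}[(u,0)\to(u,i)\text{ in }W]\ge(\beta/2)^{4\lceil8/\varepsilon\rceil}.$$

*Proof.* Let $\gamma=\varepsilon/4$. We claim that, for all $A\subseteq W$ and $i,j\ge0$,

$$\mathbb P^A_{2\gamma}[u\in\xi_{i+j}]\ge\mathbb P[\mathrm{Bin}(i+j,\gamma)\ge j]\cdot\mathbb P^A_\gamma[u\in\xi_i].$$

This is clear if $i=0$ or $j=0$. For any fixed set $F$,

$$\mathbb P[(\xi_1\cup A_\gamma)\cap F\ne\emptyset]\ge(1-\gamma)\,\mathbb P[\xi_1\cap F\ne\emptyset]+\gamma\,\mathbf 1[A\cap F\ne\emptyset].$$

Take $F=\{z:(z,1)\to(u,i+j)\}$, which is independent of the first step. Induction on $i+j$, applied to the two terms, proves the claim.

For $j\le\gamma i$ the binomial factor is at least $1/2$. So a return to $u$ after any given lag in $[\tau,\tau+\lfloor\gamma\tau\rfloor]$ has probability at least $\beta/2$. Every $i\in[t,4t]$ is a sum of at most $4\lceil8/\varepsilon\rceil$ such lags. ∎

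### 4.2 From Returns to Colonies

Let $a>0$ be a constant, to be fixed in Lemma 7. A parcel $u$ is an *$(r,s,\eta)$-anchor* if there is a family $\mathcal H$ of subsets of $B(u,r)$, closed under taking supersets, such that the true process confined to $B(u,r)$ satisfies:

- **(A1)** $\mathbb P^A[\xi_i\notin\mathcal H]\le s^{-a}$ for $A\in\mathcal H$ and $s\le i\le2s$;
- **(A2)** $\mathbb P^A[u\in\xi_s]\ge\eta$ for $A\in\mathcal H$;
- **(A3)** $\mathbb P^{\{u\}}[\xi_s\in\mathcal H]\ge\eta$.

We call $u$ *healthy* in a state $A$ if $A\cap B(u,r)\in\mathcal H$.

Start from $A\in\mathcal H$, and take times $0=i_0<i_1<\dots\le i$ with gaps of at least $s$. Splitting the gaps into pieces of length between $s$ and $2s$ gives

$$\mathbb P^A[\xi_{i_k}\notin\mathcal H\text{ for some }k]\le i\,s^{-1-a}.\tag{1}$$

Hence, for $2s\le i\le s^{1+a}/2$,

$$\mathbb P^A[u\in\xi_i]\ge\eta/2,\qquad\mathbb P^{\{u\}}[\xi_i\in\mathcal H]\ge\eta/2,\qquad\mathbb P^{\{u\}}[u\in\xi_{s+i}]\ge\eta^2/2.\tag{2}$$

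**Lemma 7.** *There is $a\in(0,1/600]$ such that the following holds for all large $t$. Suppose that $\mathbb P_{\varepsilon/2}[(u,0)\to(u,i)\text{ in }B(u,r)]\ge\eta\ge t^{-a/2}$ for all $t\le i\le4t$. Then $u$ is an $(r,s,\eta/4)$-anchor whenever $7t\le s\le t^{1+a/2}$.*

*Proof.* Work inside $B(u,r)$. Put $k=\lceil t^{1/4}\rceil$, $\rho=t^{-6a}$ and $\gamma=\varepsilon/4$.

*Step 1: many releases at $u$ give many returns.* For $0\le j\le2k$, let $E_j$ be the event that $\{u\}\times[2k-j,2k+j]$ reaches at least $\eta t/2$ points of $\{u\}\times[t+2k-j,2t+2k+j]$. These events increase with $j$. The hypothesis gives $\mathbb P_{\varepsilon/2}[E_0]\ge\eta/2$.

Let $d=\lfloor\sqrt k\rfloor$. The events $E_{j+d}\setminus E_{j-d}$, for $j=d,3d,\dots,(2d-1)d$, are disjoint. So one of them has probability at most $2/d$ for at least half of the parameters $\theta\in[\varepsilon/2,3\varepsilon/4]$. Fix this $j$ and such a $\theta$.

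Any time shift of $E_j$ by at most $d$ lies between $E_{j-d}$ and $E_{j+d}$. Since edge probabilities are bounded away from 0 and 1, the pivotal probability of an edge for $E_j$ changes by $O(1/d)$ when the edge is shifted by at most $d$. The pivotal probabilities of any $d$ edges sum to $O(\sqrt d)$. This follows from Cauchy–Schwarz, applied to the covariance of $\mathbf 1_{E_j}$ with the number of those edges that are open. So every pivotal probability is $O(d^{-1/2})=O(t^{-1/16})$.

By Russo's formula and the influence inequality, the log-odds of $E_j$ increase by at least $c_1\ln t$ between $\varepsilon/2$ and $3\varepsilon/4$. Here $c_1>0$ depends only on $\alpha$ and $\varepsilon$. Set $a=\min(c_1/8,1/600)$. Then

$$\mathbb P_{3\varepsilon/4}[E_{2k}]\ge1-\rho/2.\tag{3}$$

*Step 2: a potential function.* Let $\mu=2\ln t/(\eta t)$. Mark each point $(u,i)$, $0\le i\le3t$, independently with probability $1-e^{-\mu}$. A space-time set *hits* if it reaches a mark under $\mathbb P_{3\varepsilon/4}$, and it *misses* otherwise. Define the decreasing function

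$$\varphi(A)=\mathbb P[A\times\{0\}\text{ misses}]=\mathbb E^A_{3\varepsilon/4}\exp\big(-\mu\,\#\{0\le i\le3t:u\in\xi_i\}\big).$$

If $u\notin A$, then $\mathbb E^A_\varepsilon\varphi(\xi_1)\le\varphi(A)$, because moving the window forward by one year loses no visit.

Now let $u\in A$. By (3), the set $A\times[0,4k]$ misses with probability at most $\rho/2+1/t\le\rho$. Therefore

$$\varphi(A)-\rho\le\sum_{j=1}^{4k}Q_j,\qquad Q_j=\mathbb P[A\times\{j\}\text{ hits and }A\times\{j-1\}\text{ misses}].$$

After a time shift, the events defining $Q_j$ and $Q_1$ differ only in $j-1$ possible marks. So $Q_j\le Q_1+4k\mu$. As $16k^2\mu\le\rho$, we get $Q_1\ge(\varphi(A)-2\rho)/(4k)$. Sprinkling then gives

$$\mathbb E^A_\varepsilon\varphi(\xi_1)\le e^\mu\big(\varphi(A)-\gamma Q_1\big),$$

where $e^\mu$ accounts for the visit at time 0.

Thus, at a visit to $u$ with $\varphi>4\rho$, the potential falls by at least $\gamma\rho/(4k)$ in expectation. In every state it rises by at most $8\rho\mu$ in expectation.

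*Step 3: the healthy states.* Let $\sigma$ be the first time that the true process has $\varphi\le4\rho$. The expected number of visits to $u$ before $\sigma$ is at most $4k/(\gamma\rho)$. The probability of fewer than $\sqrt t$ visits during $[0,3t]$ is at most $e^{\mu\sqrt t}\varphi(A)$. With Markov's inequality these give $\mathbb P^A[\sigma>3t]\le\varphi(A)+t^{-1/5}$.

Let $\mathcal H=\{A:\varphi(A)\le\sqrt\rho\}$. Applying Markov's inequality after time $\sigma$ shows that, for $3t\le i\le2s$,

$$\mathbb P^A[\xi_i\notin\mathcal H]\le\varphi(A)+t^{-1/5}+(4+16\mu s)\sqrt\rho\le\varphi(A)+\tfrac12t^{-3a/2}.$$

This proves (A1). It also proves (A3), since $1-\varphi(\{u\})\ge(1-1/t)\eta/2$.

For (A2), start in $\mathcal H$. With probability at least $1/2$, the process is in $\mathcal H$ at time $s-4t$ and visits $u$ within the next $3t$ years. From the first such visit, the hypothesis gives $u\in\xi_s$ with probability at least $\eta$. ∎

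### 4.3 Merging Colonies

**Lemma 8.** *Let $W_1,\dots,W_M$ be disjoint sets of parcels, and let $\sigma_1,\dots,\sigma_M$ be stopping times. Let $G_k\subseteq\{\sigma_k<\infty\}$ depend only on the history up to $\sigma_k$ and on later edges inside $W_k$. Suppose its conditional probability at time $\sigma_k$ is at most $\beta$. Then $\mathbb P[\bigcap_kG_k]\le\beta^M$.*

*Proof.* Let $X_i^k=\beta$ for $i<\sigma_k$. For $i\ge\sigma_k$, let $X_i^k$ be the conditional probability of $G_k$ at time $i$. In each year, the factors that have started change independently and keep their means. The others remain at most $\beta$. So $\prod_kX_i^k$ is a nonnegative supermartingale. It starts at or below $\beta^M$ and tends to 1 on $\bigcap_kG_k$. ∎

**Lemma 9.** *Let $s$ be large. Let $Y_1,\dots,Y_5$ be sets of $(r,s,\eta)$-anchors such that the sets $W_k=\bigcup_{z\in Y_k}B(z,r)$ are disjoint and contained in $B(u,r')$. Suppose that for each $k$, with $\mathbb P_\varepsilon$-probability at least $\kappa$, an open path in $B(u,r')$ from $(u,0)$ to $(u,h)$ visits $Y_k$. Suppose also that*

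$$(s+h)\,\kappa^{-2}\eta^{-3}\ln^2s\le s'\le s^{1+a/3}.\tag{4}$$

*Then $u$ is an $(r',s',\kappa\eta^2/32)$-anchor. If $Y_1=\{u\}$, it is an $(r',s',\eta/4)$-anchor.*

*Proof.* Work inside $B(u,r')$. Let $F'$ be distributed as $\{z:\{z\}\times[0,h]\to(u,h)\}$, independently of the process. For a set $F$ put $v(F)=\mathbb P[F\cap F'\ne\emptyset]$. Let $v_k(A)$ be the value of $v$ on the anchors of $Y_k$ that are healthy in $A$. Put $\lambda=\kappa\eta/4$ and $g=2s+h$.

*Loading: if $u\in A$, then $\mathbb P^A[v_k(\xi_g)\ge\lambda]\ge\lambda$.* By the BK inequality for unions, the process visits $Y_k\cap F'$ by time $h$ with probability at least $\kappa$. By (2), the first such anchor is healthy at time $g$ with probability at least $\eta/2$. So $\mathbb Ev_k(\xi_g)\ge2\lambda$, and $v_k\le1$.

*Unloading: $\mathbb P^A[u\in\xi_g]\ge v_k(A)\,\eta/2$.* Apply (2) and the last-point argument to $F\times[2s,g]$, where $F$ is the set of healthy anchors of $Y_k$.

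*Holding.* Fix $i\in[s'/2,2s']$. The *checkpoints* are the multiples of $2g$ up to $s'/4$, together with $i$. At a checkpoint, let $F$ be the set of healthy anchors of $Y_k$. Let $F^*\subseteq F$ contain those whose own confined processes are healthy at all later checkpoints. Say that $Y_k$ *holds* from this checkpoint if $v(F^*)\ge v(F)/2$.

By (1), each anchor of $F$ is missing from $F^*$ with probability at most $2s^{-2a/3}$. Conditioning on $F'$ gives $\mathbb E[v(F)-v(F^*)]\le2s^{-2a/3}v(F)$. So $Y_k$ fails to hold with probability at most $\beta=4s^{-2a/3}$. Lemma 8 applies to these failures.

Now let $\mathcal H'$ consist of the states with $v_k\ge\lambda/2$ for at least three values of $k$. Start in $\mathcal H'$.

1. Except with probability $\beta^3$, one of those three sets holds from time 0. Then $\max_kv_k\ge\lambda/4$ at every checkpoint.
2. From any state with $\max_kv_k\ge\lambda/4$, unloading and then loading raises a prescribed $v_k$ to at least $\lambda$ in $2g$ years, with probability at least $\lambda^2\eta/8$. So by (4), except with a further probability $5e^{-c\ln^2s}$, each $v_k$ reaches $\lambda$ at some first checkpoint $\sigma_k\le s'/4$.
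3. Except with a further probability $10\beta^3$, at least three sets $Y_k$ hold from their times $\sigma_k$. Then $\xi_i\in\mathcal H'$.

The total error is $O(s^{-2a})\le(s')^{-a}$, which proves (A1).

If only one $v_k$ is initially at least $\lambda/2$, the same argument applies with $\beta$ in place of $\beta^3$ in the first item. It shows that, with probability at least $1/2$, both $\xi_i\in\mathcal H'$ and $v_1(\xi_i)\ge\lambda/2$.

Use this with $i=s'-g$. Preceding it by loading $Y_1$ gives (A3) with probability $\lambda/2$. Following it by unloading $Y_1$ gives (A2) with probability $\lambda\eta/8=\kappa\eta^2/32$.

If $Y_1=\{u\}$, then $v_1$ is the indicator that $u$ is healthy. By (2), both of these extra steps then succeed with probability at least $\eta/2$. ∎

### 4.4 Induction over Scales

Put $\delta=a/200$ and $C_1=60\lceil8/\varepsilon\rceil$. We choose integers $m$, $j_0$ and $t_0$ sufficiently large, in that order. Let

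$$\gamma=\frac{\varepsilon}{8j_0},\qquad t_j=\lceil t_{j-1}^{1+a/4}\rceil,\qquad s_j=\lceil t_j^{1+a/8}\rceil,\qquad\ell_0=t_0.$$

The remaining parameters are as follows.

| Scales | $\ell_j$ for $j\ge1$ | $\eta_j$ | $\theta_j$ |
|---|---|---|---|
| early, $j\le j_0$ | $\ell_{j-1}\ln^3t_j$ | $(\ln t_j)^{-3^jC_1}$ | $(j_0-j)\gamma$ |
| late, $j>j_0$ | $30m\,\ell_{j-1}$ | $\ell_j^{-C_1}$ | $0$ |

We have $\ell_j\le t_j$ for all $j$. Moreover $\ell_{j_0}\le t_0^2$, whereas $t_{j_0}\ge t_0^{(1+a/4)^{j_0}}$. So our choices ensure that

$$\ell_j^{10C_1}\le t_j^{a/100}\quad\text{and}\quad\eta_j\ge\ell_j^{-C_1}\qquad\text{for all }j\ge j_0.\tag{5}$$

At early scales we cannot afford to lose a power of $\ell_j$, so we use Lemma 5. At late scales such losses are harmless, by (5).

Let $Z_j$ be the set of $(5\ell_j,s_j,\eta_j)$-anchors.

**Proposition 10.** *For every $j$ and every $x\in\mathbb R^2$, the following event has $\mathbb P_{\theta_j}$-probability at most $t_j^{-\delta}$: an open path avoiding $Z_j$ starts in $B(x,\ell_j)\times[0,t_j]$, and either lasts $t_j$ years or reaches distance $\ell_j$ from its start.*

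We first record a consequence of the statement at scale $j$. Divide space-time into *tiles* of side $\ell_j$ and duration $t_j$. Then, for each tile,

$$\mathbb P_{\theta_j}[\text{an open path avoiding }Z_j\text{ starts in the tile and reaches distance }m\ell_j]\le t_j^{-10}.\tag{6}$$

To see this, call a tile *bad* if the event of the proposition, translated to that tile, occurs. Every tile that the path visits until it first reaches distance $(m-2)\ell_j$ is bad. This gives a self-avoiding sequence of $m-2$ touching bad tiles. There are at most $26^m$ such sequences. Badness has bounded range of dependence, measured in tiles, so each sequence has probability at most $t_j^{-c\delta m}$ for an absolute $c>0$. Taking $m$ large proves (6).

For a parcel $y$ and $k\ge1$, the $k$-th *gate* around $y$ at scale $j$ is

$$\{z\in Z_j:\ 4km\ell_j\le\|z-y\|\le(4k+2)m\ell_j\}.$$

Balls of radius $5\ell_j$ around anchors in different gates are disjoint. A path that crosses this annulus without visiting the gate contains a subpath of the kind bounded in (6).

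*Proof of Proposition 10.* We use induction on $j$. Write $t=t_j$, $\ell=\ell_j$ and $W=B(x,2\ell+1)\setminus Z_j$, so that $|W|\le\ell^3$. Suppose the bound fails. We will find $u\in W$ that belongs to $Z_j$, which is a contradiction.

Stop each path after $t$ years or when it first reaches distance $\ell$, whichever comes first. It then lies in $W\times[0,2t]$. Call it *slow* if it lasts $t$ years and *fast* otherwise. One of the two kinds exists with probability at least $t^{-\delta}/2$. For $j=0$ all paths are slow.

*Slow paths.* Cut $[0,2t]$ into intervals of length $\tau=\lfloor t/\ln^2t\rfloor$. A slow path crosses at least $\frac12\ln^2t$ consecutive intervals, and crossings of different intervals are independent. So one interval is crossed inside $W$ with probability at least $1/2$. Otherwise slow paths would have probability at most $3\ln^2t\cdot2^{-(\ln^2t)/2}<t^{-\delta}/2$.

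Hence some pair of points $\tau$ years apart is connected in $W$ with probability at least $1/(2|W|^2)$. At a late scale we keep this pair. At an early scale we apply Lemma 5, with $D$ the time difference and $N\le\ln^2t$. This gives a pair at least $t/\ln^5t$ years apart, connected with probability at least $1/(2\ln^4t)$ at the parameter $\theta_j+\gamma\le\varepsilon/4$.

Follow the connection by its time reversal. We get a parcel $u\in W$ that returns to itself after a lag in $[t/\ln^5t,2\tau]$. The $\mathbb P_{\varepsilon/4}$-probability of this return is at least $(\ln t)^{-9}$ at an early scale and $\ell^{-13}$ at a late scale.

By the choice of $C_1$, Lemma 6 supplies the hypothesis of Lemma 7 with $\eta=4\eta_j$, at a time scale between $t/\ln^5t$ and $t$. As $W\subseteq B(u,5\ell)$, Lemma 7 gives $u\in Z_j$.

*Fast paths.* Write $s=s_{j-1}$ and $\eta=\eta_{j-1}$, and use gates at scale $j-1$. At most $t_{j-1}$ tiles of that scale cover $W\times[0,2t]$. Apply (6) to each of them. Except with probability $1/t$ under $\mathbb P_{\theta_{j-1}}$, every open path in $W\times[0,2t]$ that reaches distance $30m\ell_{j-1}$ visits the first five gates around its start.

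We will apply Lemma 9 with $r'=5\ell$ and $s'=s_j$. Since $s\le t$ and $\eta\ge t^{-a/50}$, condition (4) holds whenever $h\le16t$ and $\kappa\ge t^{-a/50}$.

*Fast paths at an early scale.* Some pair of points at distance at least $\ell$ is connected in $W$ with probability at least $t^{-10}$. Apply Lemma 5, with $D$ the spatial distance and $N\le\ln^2t$. We get $u,u'\in W$ at distance at least $\ell/N-1\ge30m\ell_{j-1}$, and $i\le2t$, such that

$$\mathbb P_{\theta_{j-1}}[(u,0)\to(u',i)\text{ in }W]\ge\frac1{2N^2}.$$

Let $Y_1,\dots,Y_5$ be the gates around $u$. For each $k$, such a connection exists and visits $Y_k$ with probability at least $1/(4N^2)$. Follow it by a return from $(u',i)$ to $(u,2i)$. Then Lemma 9 applies with $h=2i$ and $\kappa=(\ln t)^{-9}$. Since $\kappa\eta^2/32\ge\eta_j$, we get $u\in Z_j$.

*Fast paths at a late scale.* By pigeonhole there are a starting parcel and anchors $z_1,\dots,z_5\in W$, one in each of its gates, that lie on a common open path in $W\times[0,2t]$ with probability at least $\pi=t^{-\delta}/(4|W|^6)$. Put $u=z_1$ and $Y_k=\{z_k\}$. By time reversal,

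$$\mathbb P_\varepsilon\big[\{u\}\times[0,2t]\to\{z_k\}\times[0,2t]\text{ in }W\big]\ge\pi/2.$$

Shift both windows by $3s$ years and start the process from $(u,0)$. By (2) and the last-point argument, it visits $z_k$ during $[3s,3s+2t]$ with probability at least $\pi\eta^2/4$. Applying (2) at the first such visit gives

$$\mathbb P_\varepsilon[(u,0)\to(z_k,6s+2t)\text{ in }B(u,5\ell)]\ge\pi\eta^4/8.$$

Follow this connection by its time reversal. Then Lemma 9 applies with $h=12s+4t$ and $\kappa=\pi^2\eta^8/64$, which is at least $t^{-a/50}$ by (5). Since $Y_1=\{u\}$ and $\eta/4\ge\eta_j$, we get $u\in Z_j$. ∎

*Proof of Theorem 1.* Take the least $j\ge j_0$ with $t_j\ge(H+2)/\zeta$. Then $\theta_j=0$. At late scales both $\ln t_j$ and $\ell_j$ grow geometrically. So $\ell_j$ and $1/\eta_j$ are polylogarithmic in $(H+2)/\zeta$.

Let $M=\lceil\ln(2/\zeta)/\eta_j\rceil$ and $L=(4M+3)m\ell_j$. Then $L$ is also polylogarithmic, and $L\le t_j$ by (5). It suffices to prove the theorem for this $L$.

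Apply (6) to the tiles covering $B(x,L)\times[0,H]$. Except with probability $\zeta/2$, every $\mathbb P_0$-open path from $(x,0)$ that leaves $B(x,L)$ by year $H$ first visits each of the first $M$ gates around $x$. A surviving path that stays in $B(x,L)$ already gives the conclusion.

Run the true process from $x$, confined to $B(x,L)$, and let $\sigma_k$ be its first visit to gate $k$. By (A3), with probability at least $\eta_j$, the confined process started from the visited anchor is healthy $s_j\ge H$ years later. Healthy states are nonempty by (A2), so the population then reaches year $H$ inside $B(x,L)$.

By Lemma 8, the probability that all $M$ gates are visited and all $M$ attempts fail is at most $(1-\eta_j)^M\le\zeta/2$. ∎

## 5 Related Work

**Conservation planning.** Golovin et al. [2011] posed the question studied here. Their analysis allows adversarial availability, shared environmental shocks and interacting species, but no colonization between patches. Sheldon et al. [2010] allow colonization and maximize expected occupancy by integer programming over sampled cascades. Wu, Sheldon, and Zilberstein [2014] give an approximation scheme for stochastic network design on trees. Xue, Fern, and Sheldon [2014] apply hindsight optimization to a dynamic problem with colonization. Costello and Polasky [2004] model uncertain availability by stochastic dynamic programming. We know of no earlier quasi-polynomial-time guarantee for persistence with colonization in the plane and a horizon that is part of the input.

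**Approximation algorithms.** Given Theorem 1, the methods of §3 are standard. They are grid shifting (Hochbaum and Maass 1985), relaxations of weakly coupled decision processes (Adelman and Mersereau 2008), and the usual linear program for coverage.

**Percolation.** Bezuidenhout and Grimmett [1990] showed that survival of the homogeneous contact process on $\mathbb Z^d$ is witnessed in finite boxes, using the symmetries of the lattice. Schapira and Valesin [2017] prove long survival on general graphs, for a uniform infection rate above the threshold of $\mathbb Z$. Diskin et al. [2026] prove supercritical sharpness for unoriented percolation on transitive graphs. Theorem 1 is quantitative, needs no spatial symmetry, and applies at every parameter value allowed by (C1)–(C3).

Cutting a connection at its pivotal edges, as in Lemma 5, goes back to Menshikov (see Grimmett 1999). Obtaining sharp thresholds from invariance, as in Lemma 7, follows Friedgut and Kalai [1996].

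## 6 Conclusion

Under (C1)–(C3), and up to an arbitrarily small margin in the parameters, colonization over more than polylogarithmic distances is not needed for persistence. This yields near-optimal static plans and, for independent availabilities and large enough budgets, $(1-1/e)$-approximate dynamic plans without assuming isolated patches.

The exponents in our proof are very large, so the algorithms are not practical as stated. The proof does not cover asymmetric dispersal, shared environmental shocks or interacting species. It also remains open whether patches of $O(\log(nH))$ parcels suffice, which could make the running times polynomial.
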